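# A Kelley Condition and the Eikonal Equation for Optimal Diffusion Coefficients with Interior Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of the final mass and the time-integrated mass of a diffusion process in dimension $N\ge2$. The control is a time-independent diffusion coefficient which lies between two comparable obstacles, has slope at most $\rho$, and may vanish at an interior point. It is called singular where none of these pointwise constraints is active. For data with locally two spatial derivatives in every $L^q$, $q<\infty$, we prove that at almost every singular point of a local minimizer a matrix refinement of the switching function vanishes and an inequality of Kelley type holds. No further regularity of the control or of its singular set is assumed. We deduce that $|\nabla u|=\rho$ almost everywhere off the obstacles when the initial state and the source are constant in space, the boundary cools the body monotonically, and the masses fall short of their targets. This covers all maximizers of the heat content in the admissible class. Some restriction on the data is necessary: every admissible coefficient is the unique optimal control for a suitable source and suitable targets.

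**Keywords** Control in coefficients, Singular controls, Kelley condition, Bang-bang principle, Interior degeneracy, Eikonal equation

**MSC 2020:** 49K20, 49K30, 35K65, 35R30

## 1 Introduction

The diffusivity of a material can often be varied from point to point, but not abruptly. This leads to control problems in which a coefficient $u$ lies between two obstacles and satisfies $|\nabla u|\le\rho$. They occur in thickness and domain design (see [1], [2]), topology optimization (see [3]) and coefficient identification (see [4]). In this setting the bang-bang principle asserts that an optimal coefficient solves the eikonal equation $|\nabla u|=\rho$ wherever it does not touch an obstacle.

Marinoschi, Mininni and Romanelli [5] considered such a problem for a strongly degenerate parabolic equation in several dimensions. They proved existence and a first order condition with switching function $\Phi=-\int_0^T\nabla y\cdot\nabla p\,dt$, where $y$ is the state and $p$ the dual state. For a nondegenerate approximating problem they obtained the eikonal equation in smooth regions where $\Phi$ has a strict sign. Their explicit construction assumes $\Phi>0$ almost everywhere. The first order condition is silent where $\Phi=0$, so it does not decide whether an optimal coefficient must solve the eikonal equation.

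For ordinary differential equations, such singular arcs are tested by Kelley's condition and its generalizations (see [6], [7]). When the control is a potential or a source in a partial differential equation, oscillating second variations have been used for this purpose in [8], [9], [10]. For controls in the principal coefficient, first and second order conditions have been derived from inclusions and laminates (see [11], [12]). A slope bound excludes those variations.

Here we prove a Kelley condition for the principal coefficient under a slope bound, directly for the degenerate problem. It yields the eikonal equation for optimal heat retention under monotone cooling from a uniform state, with no hypothesis on $\Phi$. We also show that for unrestricted sources the optimal coefficient can be any admissible function. We know of no earlier condition of this order for a slope-constrained principal coefficient.

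The main difficulty is a lack of derivatives. For a variation of height $r$ in a ball of radius $r$, the decisive term in the cost has size $r^{N+4}$. To detect it we need $\Phi=o(r^3)$ in the mean. But $u$ is only Lipschitz, so elliptic regularity gives $\Phi$ just one derivative, and the singular set is merely measurable. We recover the missing orders from optimality itself.

## 2 Statement of the problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with $C^1$ boundary $\Gamma$. Fix $x_0\in\Omega$ and $T>0$, and put $\Omega'=\Omega\setminus\{x_0\}$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$. Writing $Ly=\nabla\cdot(u\nabla y)$, we denote by $y^u$ the solution of

$$y_t-Ly=f\ \text{ in }Q,\qquad y(0)=y_0,\qquad y=\theta\ \text{ on }\Sigma. \tag{1}$$

The obstacles $u_m,u_M\in C(\overline\Omega)$ satisfy $0<u_m<u_M\le\alpha u_m$ on $\overline\Omega\setminus\{x_0\}$, for a constant $\alpha$. They may vanish at $x_0$. Given $\rho>0$, $\mu\ge0$ and $u_\Gamma$, we assume that the set

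$$U=\Big\{u\in W^{1,\infty}(\Omega);\ u_m\le u\le u_M,\ |\nabla u|\le\rho\text{ a.e.},\ u|_\Gamma=u_\Gamma,\ \int_\Omega u\ge\mu\Big\} \tag{2}$$

is nonempty. The data satisfy $y_0\in L^2(\Omega)$, $f\in L^2(Q)$, $\theta\in H^1(0,T;H^1(\Omega))$ and

$$y_0\in W^{2,q}(B),\quad f\in L^2(0,T;W^{2,q}(B))\quad\text{for all balls }B\Subset\Omega'\text{ and all }q<\infty. \tag{3}$$

Set $m_T(u)=\int_\Omega y^u(T)$ and $m_Q(u)=\int_Qy^u$. For real targets $M_T,M_Q$ and weights $\lambda_1,\lambda_2\ge0$, not both zero, problem $(P)$ is to minimize over $U$ the cost

$$J(u)=\frac{\lambda_1}2\big(m_T(u)-M_T\big)^2+\frac{\lambda_2}2\big(m_Q(u)-M_Q\big)^2. \tag{4}$$

The problem of [5] and its nondegenerate approximations correspond to $\theta=0$ and $\mu=0$. A positive $\mu$ limits the amount of insulating material. Local minimizers are understood in the norm of $C(\overline\Omega)$.

Let $h=h^u$ be the solution, for all $t\ge0$, with data $y_0=1$, $f=0$, $\theta=0$. With the residuals

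$$a=\lambda_1(M_T-m_T(u)),\qquad b=\lambda_2(M_Q-m_Q(u)), \tag{5}$$

the dual state is

$$p(t)=a\,h(T-t)+b\int_0^{T-t}h(\sigma)\,d\sigma. \tag{6}$$

It solves $-p_t-Lp=b$, $p(T)=a$, $p|_\Sigma=0$. We introduce the symmetric matrix

$$G(x)=\frac12\int_0^T(\nabla y\otimes\nabla p+\nabla p\otimes\nabla y)\,dt,\qquad y=y^u, \tag{7}$$

so that $\Phi=-\operatorname{tr}G$. The *singular set* $S_u$ consists of the points of $\Omega'$ at which $u$ is differentiable, $u_m<u<u_M$ and $|\nabla u|<\rho$.

**Theorem 2.1.** *Let $u$ be a local minimizer in $(P)$. Then at almost every point of $S_u$,*

$$G=0, \tag{8}$$

*and, for every unit vector $\nu$,*

$$2u\int_0^T(\Delta y-2\partial_\nu^2y)(\Delta p-2\partial_\nu^2p)\,dt\le\partial_\nu y_0\,\partial_\nu p(0)+\int_0^T\partial_\nu f\,\partial_\nu p\,dt. \tag{9}$$

*Moreover, almost everywhere in $S_u$,*

$$\frac{2(N^2-2N+4)}{N+2}\int_0^TLy\,Lp\,dt\le u\Big(\nabla y_0\cdot\nabla p(0)+\int_0^T\nabla f\cdot\nabla p\,dt\Big). \tag{10}$$

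We say that the data describe *monotone cooling* if $y_0$ is constant, $f=f(t)$, and, with $\bar y(t)=y_0+\int_0^tf$, the trace of $\bar y-\theta$ on $\Sigma$ is nonnegative, nondecreasing in $t$ and not identically zero. For $\theta=0$ this means that $y_0\ge0$ and $f(t)\ge0$ are not both zero.

**Theorem 2.2.** *Assume monotone cooling. Let $u$ be a local minimizer in $(P)$ with $a,b\ge0$ and $a+b>0$. Then*

$$|\nabla u|=\rho\quad\text{a.e. in }\{u_m<u<u_M\}.$$

*The condition on $a,b$ holds automatically if $M_T\ge|\Omega|\bar y(T)$ and $M_Q\ge|\Omega|\int_0^T\bar y$. In particular, the conclusion holds for every local maximizer over $U$ of the heat content $\int_\Omega h^u(T)$.*

**Theorem 2.3.** *Let $y_0=0$ and $\theta=0$. For every $u^\circ\in U$ there are a source $f$ satisfying (3), with no sign restriction, and real targets $M_T,M_Q$, such that $u^\circ$ is the unique solution of $(P)$ and its residuals are $a=\lambda_1$, $b=\lambda_2$.*

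Section 3 treats the state system and Section 4 expands the cost along concentrated variations. The three theorems are proved in Sections 5, 6 and 7.

## 3 The state system

We use the weighted space

$$V=\{y\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega');\ \sqrt{u_m}\,\nabla y\in L^2(\Omega)^N,\ y|_\Gamma=0\}.$$

For $u\in U$, the form $\int u|\nabla y|^2$ is closed on $V$ and defines a nonnegative self-adjoint operator $A_u$. By Lions' theorem, (1) has a unique solution with $y-\theta\in L^2(0,T;V)\cap H^1(0,T;V')$. Testing with negative parts gives the comparison principle (see [5], Theorem 3.1). In particular, $h(t)=e^{-tA_u}1$ takes values in $[0,1]$ and is nonincreasing in $t$.

By Moser's Harnack inequality [13], a nonnegative solution of $w_t=Lw$ in the connected set $\Omega'$ which is positive somewhere is positive everywhere at later times. The solution $-h_t$ cannot vanish identically on an initial time interval, since $1\notin V$. Hence

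$$h_t<0,\qquad h<1\qquad\text{in }(0,\infty)\times\Omega'. \tag{11}$$

**Lemma 3.1.** *Let $u,u+v\in U$, and let $\delta_T,\delta_Q$ be the corresponding increments of $m_T,m_Q$. For arbitrary real $a,b$ and $p$ given by (6),*

$$a\delta_T+b\delta_Q=-I,\qquad I=\int_Qv\,\nabla y^{u+v}\cdot\nabla p. \tag{12}$$

*If $a,b$ are given by (5), then*

$$J(u+v)-J(u)=I+\tfrac{\lambda_1}2\delta_T^2+\tfrac{\lambda_2}2\delta_Q^2. \tag{13}$$

*Problem $(P)$ has a solution.*

**Proof.** The difference $z=y^{u+v}-y^u$ has zero initial and boundary values, and

$$z_t+A_uz=\nabla\cdot(v\nabla y^{u+v}),\qquad z_t+A_{u+v}z=\nabla\cdot(v\nabla y^u). \tag{14}$$

Pairing the first equation with $p$ gives (12), and (13) follows by expanding the squares. The second equation gives

$$\sup_t\|z(t)\|_{L^2}^2\le C\int_Q\frac{v^2}{u+v}|\nabla y^u|^2.$$

Since $v^2/(u+v)\le\alpha^2u_m$, dominated convergence shows that $J$ is continuous on the compact set $U\subset C(\overline\Omega)$. □

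**The transformed system.** Fix $u\in U$, real $a,b$, a ball $B\Subset\Omega'$, and $q=4N$. Then $W^{2,q}(B)\subset C^{1,3/4}(\overline B)$. Extend $f$ by zero and $\theta$ with bounded support, so that $y$ is defined for all $t>0$. Formula (6) defines $p$ for all $t<T$. For $s=1+\mathrm i\tau$, $\tau\in\mathbb R$, put

$$\hat y=\int_0^\infty e^{-st}y\,dt,\qquad \hat p=\int_{-\infty}^Te^{st}\big(p-a-b(T-t)\big)dt,\qquad \hat f=y_0+\int_0^Te^{-st}f\,dt.$$

Then $L\hat y=s\hat y-\hat f$ and $L\hat p=s\hat p$ in $\Omega'$.

**Lemma 3.2.** *As $|s|\to\infty$, the norm of $\hat y$ in $W^{2,q}(B)$ grows at most polynomially, and that of $\hat p$ decays faster than any power.*

**Proof.** Both functions are bounded in $L^2(\Omega)$, and $\hat f$ is locally bounded in $W^{2,q}$, uniformly in $s$. Since $u$ is Lipschitz and locally bounded below, the interior $W^{2,q}$ estimates apply (see [14], Chapters 8 and 9). Finitely many applications, alternating with Sobolev embeddings, prove the first assertion.

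For a real cutoff $\zeta\in C_c^\infty(\Omega')$, test the equation for $\hat p$ with $\zeta^2\overline{\hat p}$. As $\operatorname{Re}s>0$, we obtain

$$|s|\int\zeta^2|\hat p|^2\le C\int|\nabla\zeta|^2|\hat p|^2.$$

Iteration on nested balls gives rapid decay in $L^2_{\rm loc}(\Omega')$. The interior estimates transfer it to $W^{2,q}(B)$. □

Regard $\mathcal H=L^2(\mathbb R_\tau;\mathbb C^2)$ as a real Hilbert space. On it we also consider the bounded, symmetric, indefinite form

$$[X,X']=\frac1{4\pi}\operatorname{Re}\int_{\mathbb R}(X^{(1)}X'^{(2)}+X^{(2)}X'^{(1)})\,d\tau.$$

For a large integer $n$ set $Z(x)=(s^{-n}\hat y(x),s^n\hat p(x))$ and $F(x)=(s^{-n}\hat f(x),0)$. By Lemma 3.2 and Minkowski's inequality,

$$Z,\ sZ,\ F\in W^{2,q}(B;\mathcal H),\qquad LZ=sZ-F. \tag{15}$$

Interior energy estimates give $e^{-t}y\in L^2(0,\infty;H^2(B))$ and $e^tp\in L^2(-\infty,T;H^2(B))$. Let $D,D'$ be spatial derivatives of order one or two. Plancherel's theorem and Fourier inversion yield, a.e. in $B$,

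$$\begin{aligned}
2[DZ,D'Z]&=\int_0^T(Dy\,D'p+D'y\,Dp)\,dt,\\
2[\partial_\nu Z,\partial_\nu F]&=\partial_\nu y_0\,\partial_\nu p(0)+\int_0^T\partial_\nu f\,\partial_\nu p\,dt.
\end{aligned} \tag{16}$$

We use the representative $G_{ij}=[\partial_iZ,\partial_jZ]$, which belongs to $C^{3/4}(\overline B)$.

**A pointwise elliptic estimate.** Let $B_r$ be the ball of radius $r$ about the origin. For a function $g$ with values in a separable Hilbert space, write

$$\|g\|_r^2=\frac1{|B_r|}\int_{B_r}|g|^2,\qquad E_d(g,r)=\inf\{\|g-\pi\|_r;\ \pi\text{ a polynomial of degree}\le d\}.$$

The next lemma is a form of the pointwise estimates of Calderón and Zygmund [15].

**Lemma 3.3.** *Let $\zeta$ be Hilbert-valued and of class $H^2$ near $0$. Let $d\ge1$ and let $\pi$ be a polynomial of degree at most $d-1$.*

*(i) If $\|\Delta\zeta-\pi\|_r=o(r^{d-1})$, then $E_d(\nabla\zeta,r)=o(r^d)$.*

*(ii) If $\|\Delta\zeta-\pi\|_r=O(r^{d-1/2})$, then $\|\nabla\zeta-\pi'\|_r=O(r^{d+1/2})$ for a fixed polynomial field $\pi'$ of degree at most $d$.*

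**Proof.** Subtracting a polynomial from $\zeta$, we may take $\pi=0$. A homogeneous harmonic polynomial is orthogonal on $B_r$ to all polynomials of lower degree. Hence $E_d(g,r/2)\le2^{-d-1}E_d(g,r)$ for harmonic $g$. Comparing $\zeta$ with its harmonic replacement in $B_r$, we get

$$E_d(\nabla\zeta,r/2)\le2^{-d-1}E_d(\nabla\zeta,r)+Cr\|\Delta\zeta\|_r.$$

Iteration proves (i), and gives $E_d(\nabla\zeta,r)=O(r^{d+1/2})$ in case (ii). In that case the coefficients of degree $j\le d$ of the best polynomials on $B_r$ and $B_{r/2}$ differ by $O(r^{d+1/2-j})$. Summing over dyadic radii produces $\pi'$. □

## 4 Concentrated variations

Throughout this section we fix a point of $S_u\cap B$ and take it as the origin. Choose $\delta>0$ with $|\nabla u(0)|+2\delta<\rho$, and let $\phi\in C_c^\infty(B_{1/2})$ satisfy $|\nabla\phi|\le\delta$ and $\int\phi\ge0$. The slope constraint may be active arbitrarily close to $0$, so we first flatten $u$.

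**Lemma 4.1.** *For small $r$ there is $v_r$, supported in $B_r$, such that $u_r=u+v_r\in U$ and*

$$\sup|v_r-r\phi(\cdot/r)|=o(r),\qquad \int v_r=r^{N+1}\int\phi. \tag{17}$$

**Proof.** Let $\ell(x)=u(0)+\nabla u(0)\cdot x$ and $d_r(x)=\delta(|x|-r/2)_+$. Define

$$\tilde u=\min\{\max\{u,\ell-d_r\},\ell+d_r\}\quad\text{in }B_r,$$

and $\tilde u=u$ elsewhere. Since $u-\ell=o(r)$ on $B_r$, we have $\tilde u=u$ near $\partial B_r$ and $\tilde u-u=o(r)$. Also $|\nabla\tilde u|\le\rho$, and $\tilde u=\ell$ on $B_{r/2}$.

Fix $\phi_0\in C_c^\infty(B_{1/2})$ with integral one. Put $c_r=-r^{-N-1}\int(\tilde u-u)=o(1)$. Then $v_r=\tilde u-u+r(\phi+c_r\phi_0)(\cdot/r)$ has the required properties. □

Write $R_s=(s+A_{u_r})^{-1}$. For a vector field $Y$ put $W_rY=R_1\nabla\cdot(v_rY)$. Define a symmetric operator $P_r$ on $L^2(B_1;\mathbb R^N)$ by

$$\int_{B_1}X'\cdot P_rX=r^{-N-2}\big\langle\nabla\cdot(v_rX'(\cdot/r)),\,W_r(X(\cdot/r))\big\rangle_{V',V}.$$

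Let $\mathcal R=(\mathcal R_{ij})$ be the orthogonal projection of $L^2(\mathbb R^N;\mathbb R^N)$ onto curl-free fields. Its symbol is $\xi_i\xi_j/|\xi|^2$.

**Lemma 4.2.** *(i) The operators $P_r$ are uniformly bounded and converge weakly to $u(0)^{-1}\phi\,\mathcal R\,\phi$.*

*(ii) Suppose that $\phi=\Delta\eta$ with $\eta\in C_c^\infty(B_{1/2})$. Put $\zeta_Y(x)=-u(0)^{-1}r^2\,Y(0)\cdot(\nabla\eta)(x/r)$. Then, uniformly for $\|Y\|_{C^{3/4}(\overline B)}\le1$ and $\operatorname{Re}s=1$,*

$$\|W_rY-\zeta_Y\|_{L^2(\Omega)}+\|R_sW_rY\|_{L^2(\Omega)}=o(r^{2+N/2}). \tag{18}$$

**Proof.** (i) Let $w=W_r(X(\cdot/r))$, $w_r(x)=r^{-2}w(rx)$ and $\phi_r(x)=r^{-1}v_r(rx)$. Then $P_rX=-\phi_r\nabla w_r$ and

$$r^2w_r-\nabla\cdot(u_r(rx)\nabla w_r)=\nabla\cdot(\phi_rX).$$

The energy estimate bounds $\nabla w_r$ and $rw_r$ in $L^2(r^{-1}B)$ by $C\|X\|_{L^2}$. Every weak limit $\Xi$ of $\nabla w_r$ is therefore a curl-free field in $L^2(\mathbb R^N)$ with $-u(0)\nabla\cdot\Xi=\nabla\cdot(\phi X)$. Thus $\Xi=-u(0)^{-1}\mathcal R(\phi X)$.

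(ii) Let $\|g\|_{L^2(\Omega)}\le1$ and $w=R_1g$. The coefficients $u_r$ are uniformly Lipschitz, so $\|w\|_{H^2(B)}\le C$. The embedding $H^1(B)\subset L^{2N/(N-1)}(B)$ gives

$$\|w\|_{L^2(B_r)}+\|\nabla w\|_{L^2(B_r)}\le Cr^{1/2}. \tag{19}$$

Since $u(0)\Delta\zeta_Y=-\nabla\cdot(r\phi(\cdot/r)Y(0))$, we have $(1+A_{u_r})(W_rY-\zeta_Y)=\nabla\cdot H-\zeta_Y$, where

$$H=v_rY-r\phi(\cdot/r)Y(0)+(u_r-u(0))\nabla\zeta_Y.$$

The field $H$ is supported in $B_r$ and is $o(r)$ uniformly. Because $\int v_r=\int\phi=0$, we also have $\int H=O(r^{N+7/4})$. Now

$$\int(W_rY-\zeta_Y)g=-\int H\cdot\nabla w-\int\zeta_Yw.$$

Split $\nabla w$ into its mean on $B_r$ and the remainder. By Poincaré's inequality and (19), the right side is bounded by

$$o(r^{2+N/2})+Cr^{N+7/4}r^{(1-N)/2}+Cr^{2+N/2}r^{1/2}=o(r^{2+N/2}).$$

This estimates the first term of (18). For the second, $|s+\sigma|\ge1+\sigma$ when $\sigma\ge0$, so $\|R_sW_rY\|\le\|R_1W_rY\|$. By duality from (19), $\|R_1\zeta_Y\|\le Cr^{1/2}\|\zeta_Y\|$, and (18) follows. □

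From now on repeated indices are summed, and $Z_i=\partial_iZ(0)$. The operator $P_r$ acts on $\mathcal H$-valued fields with the same norm. For such fields, $[X,X']$ means $[X_i,X_i']$.

**Proposition 4.1.** *We have*

$$J(u_r)-J(u)=r^{N+1}\Big(\operatorname{tr}G(0)\int\phi+o(1)\Big). \tag{20}$$

*If $\phi=\Delta\eta$ with $\eta\in C_c^\infty(B_{1/2})$, and $X_r(x)=(\nabla Z)(rx)$, then*

$$\begin{aligned}
J(u_r)-J(u)={}&\int v_r\operatorname{tr}G-r^{N+2}\int_{B_1}[X_r,P_rX_r]\\
&+\frac{r^{N+4}}{u(0)^2}[Z_i,(s-1)Z_j]\int\partial_i\eta\,\partial_j\eta+o(r^{N+4}).
\end{aligned} \tag{21}$$

**Proof.** First let $a,b$ be arbitrary. By (14), the transform of $y^{u_r}-y$ is $R_s\nabla\cdot(v_r\nabla\hat y)$. Plancherel's theorem gives

$$I=\int v_r\operatorname{tr}G+\frac1{2\pi}\int_{\mathbb R}I_s\,d\tau,\qquad I_s=-\big\langle\nabla\cdot(v_r\nabla\hat p),R_s\nabla\cdot(v_r\nabla\hat y)\big\rangle,$$

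where the pairing is complex bilinear. The operators $R_s:V'\to V$ are uniformly bounded. Hence $\int|I_s|\,d\tau=O(r^{N+2})$ by Lemma 3.2, and $I$ has the expansion in (20).

Now let $\phi=\Delta\eta$. The identity $R_s=R_1-(s-1)R_1^2+(s-1)^2R_1R_sR_1$ gives

$$\begin{aligned}
I_s={}&-r^{N+2}\int_{B_1}(\nabla\hat p)(r\,\cdot)\cdot P_r\big((\nabla\hat y)(r\,\cdot)\big)\\
&+(s-1)\int_\Omega W_r\nabla\hat p\;W_r\nabla\hat y-(s-1)^2\int_\Omega W_r\nabla\hat p\;R_sW_r\nabla\hat y.
\end{aligned}$$

By (18), the second line equals

$$(s-1)\frac{r^{N+4}}{u(0)^2}\,\partial_i\hat p(0)\,\partial_j\hat y(0)\int\partial_i\eta\,\partial_j\eta$$

up to $o(r^{N+4})|s|^2\|\hat y\|_{W^{2,q}}\|\hat p\|_{W^{2,q}}$. This error is integrable in $\tau$. Using the symmetry of $P_r$, we see that $I$ has the expansion in (21).

Finally, apply these expansions with $(a,b)=(1,0)$ and $(0,1)$. By (12), $\delta_T$ and $\delta_Q$ are $O(r^{N+1})$. When $\phi=\Delta\eta$ they are $O(r^{N+7/4})$, since $\int v_r=0$ and $G\in C^{3/4}$. The squares in (13) are thus absorbed in the stated remainders. □

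## 5 Optimality conditions on the singular set

Let $u$ now be a local minimizer, and let $\mathcal F$ be the unitary Fourier transform in space. We shall use the following fact twice. If $\kappa$ is continuous and even on the unit sphere and $m\ge0$, then

$$\int\kappa(\xi/|\xi|)\,|\xi|^m|\mathcal F\eta|^2\,d\xi\le0\ \ \text{for all }\eta\in C_c^\infty(B_{1/2})\quad\Longrightarrow\quad\kappa\le0. \tag{22}$$

Indeed, take $\eta=\eta_0\cos(k\nu\cdot x)$, divide by $k^m$ and let $k\to\infty$. By homogeneity, it suffices to check the hypothesis when $|\nabla\Delta\eta|\le\delta$.

By (15) and Morrey's inequality at Lebesgue points, $\nabla Z$ and $\nabla(LZ)$ are differentiable a.e. in $B$. Their classical and weak derivatives agree a.e.

**Proposition 5.1.** *We have $G=0$ a.e. in $S_u\cap B$.*

**Proof.** Let $0\in S_u\cap B$ be a point of differentiability of $\nabla Z$, hence of $G$. Formula (20), with $\int\phi>0$, gives $\operatorname{tr}G(0)\ge0$.

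Next take $\phi=\Delta\eta$. Then $\int v_r=0$ and $\int xv_r=o(r^{N+2})$, so $\int v_r\operatorname{tr}G=o(r^{N+2})$. Dividing (21) by $r^{N+2}$ and using Lemma 4.2(i), we obtain

$$0\le-\frac1{u(0)}\int\frac{G(0)\xi\cdot\xi}{|\xi|^2}\,|\xi|^4|\mathcal F\eta|^2\,d\xi.$$

By (22), $G(0)$ is negative semidefinite. Its trace is nonnegative, so it vanishes. □

The multiplier in this proof is the one familiar from small-amplitude homogenization [16]. We now go two orders further.

Call a point of $S_u\cap B$ *regular* if it is a density point of $\{G=0\}$, a Lebesgue point of $\nabla u$, and a point where $\nabla Z$ and $\nabla(LZ)$ are differentiable. Almost every point of $S_u\cap B$ is regular. Take one as the origin and put

$$Z_{ij}=\partial_i\partial_jZ(0),\qquad K_{ijkl}=[Z_{ij},Z_{kl}],\qquad\psi^i(x)=[Z_i,Z(x)].$$

**Proposition 5.2.** *At a regular point:*

*(i) $[Z_i,Z_j]=[Z_i,Z_{jk}]=0$;*

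*(ii) $\int_{B_r}|G|=o(r^{N+3})$;*

*(iii) $K$ is symmetric in all four indices, and $\|\partial_j\psi^i+\frac12K_{ijkl}x_kx_l\|_r=o(r^2)$;*

*(iv) $[Z_i,sZ_j]=-u(0)K_{ijkk}+[Z_i,\partial_jF(0)]$.*

**Proof.** (i) Since $G$ is differentiable at a density point of its zero set, $G(0)=0$ and $\nabla G(0)=0$. The array $[Z_i,Z_{jk}]$ is therefore antisymmetric in $i,j$ and symmetric in $j,k$. Any such array vanishes.

(ii) We first show that components of $Z$ which vanish to higher order are better approximated by polynomials. Let $\zeta=\Lambda Z$, where $\Lambda$ is a bounded linear map into a Hilbert space, and let $g=\Lambda(LZ)$. Then

$$\Delta\zeta=\frac gu-\beta\cdot\nabla\zeta,\qquad\beta=\frac{\nabla u}u. \tag{23}$$

Here $g$ has a second order Taylor expansion at $0$, the function $1/u$ is differentiable at $0$, and $\beta$ is bounded with $\|\beta-\beta(0)\|_r\to0$.

Suppose that $\nabla\zeta(0)=0$. Then $\nabla\zeta=D^2\zeta(0)x+o(|x|)$, so the right side of (23) is affine up to $o(r)$ in $\|\cdot\|_r$. Lemma 3.3(i) gives

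$$\|\nabla\zeta\|_r=O(r),\qquad E_2(\nabla\zeta,r)=o(r^2). \tag{24}$$

Suppose in addition that $D^2\zeta(0)=0$, so that $\nabla\zeta=o(|x|)$. Testing $L\zeta=g$ with a rescaled bump shows that $g(0)=0$. Consequently $g/u$ has a second order Taylor expansion at $0$. We apply Lemma 3.3 three times.

- By (23), $\|\Delta\zeta\|_r=O(r)$. Part (ii) with $d=1$ gives $\|\nabla\zeta\|_r=O(r^{3/2})$, since the affine polynomial there must vanish.
- Now $\Delta\zeta$ is linear up to $O(r^{3/2})$. Part (ii) with $d=2$ gives $\|\nabla\zeta-\pi\|_r=O(r^{5/2})$, where $\pi$ is homogeneous of degree two.
- Hence $\|\beta\cdot\nabla\zeta-\beta(0)\cdot\pi\|_r=o(r^2)$, and part (i) applies with $d=3$.

Thus, when both $\nabla\zeta(0)$ and $D^2\zeta(0)$ vanish,

$$\|\nabla\zeta-\pi\|_r=O(r^{5/2}),\qquad\|\nabla\zeta\|_r=O(r^2),\qquad E_3(\nabla\zeta,r)=o(r^3). \tag{25}$$

Let $(e_m)$ be a basis of the span of $Z_1,\dots,Z_N$, orthonormal for the Hilbert product of $\mathcal H$. Write $Z=\sum_m\chi^me_m+Z^\perp$, with $Z^\perp$ orthogonal to this span, and put $\omega^m=[e_m,Z]$. By (i), the form $[\cdot,\cdot]$ vanishes on the span. Therefore

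$$G_{ij}=\sum_m\big(\partial_i\chi^m\,\partial_j\omega^m+\partial_j\chi^m\,\partial_i\omega^m\big)+[\partial_iZ^\perp,\partial_jZ^\perp].$$

The field $\nabla\chi^m$ is bounded and affine up to $o(r)$. By (i), $\omega^m$ satisfies (25). Since $\nabla Z^\perp(0)=0$, the function $Z^\perp$ satisfies (24). Replace each factor by its best polynomial approximation. The Cauchy–Schwarz inequality gives a matrix polynomial $\pi_r$ of degree at most four with

$$\int_{B_r}|G-\pi_r|=o(r^{N+3}).$$

The set $\{G\ne0\}$ has density zero at the origin, and $\sup_{B_r}|\pi_r|\le Cr^{-N}\int_{B_r}|\pi_r|$. Hence

$$\int_{B_r}|\pi_r|\le o(r^{N+3})+o(1)\int_{B_r}|\pi_r|,$$

which proves (ii).

(iii) By (i), formula (25) applies to $\psi^i$. Thus $\|\partial_j\psi^i-\frac12C_{ijkl}x_kx_l\|_r=o(r^2)$ for some $C$ symmetric in $k,l$. A limit of gradients is curl-free, so $C$ is symmetric in $j,k,l$. We have

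$$G_{ij}=\partial_j\psi^i+\partial_i\psi^j+[\partial_iZ-Z_i,\partial_jZ-Z_j].$$

By (ii), the quadratic part of the right side vanishes:

$$C_{ijkl}+C_{jikl}+K_{ikjl}+K_{iljk}=0.$$

For fixed $l$, the array $C_{ijkl}+K_{iljk}$ is therefore antisymmetric in $i,j$ and symmetric in $j,k$, so it is zero. It follows that $K_{iljk}$ is symmetric in $j,k,l$. It is also symmetric in $i,l$, and (iii) follows.

(iv) By (15), $L\psi^i=g^i:=[Z_i,sZ-F]$, and $g^i(0)=0$ as above. Test this equation with $\varphi(\cdot/r)$, $\varphi\in C_c^\infty(B_1)$, and divide by $r^{N+1}$. By (iii), the limit gives $\nabla g^i(0)\cdot x=-u(0)K_{ijkk}x_j$, which is (iv). □

**Proof of Theorem 2.1.** Countably many balls $B$ cover $\Omega'$, so (8) follows from Proposition 5.1. Take a regular point as the origin and use (21) with $\phi=\Delta\eta$. By Proposition 5.2(ii), its first term is $o(r^{N+4})$.

For the second term write $X_r=\nabla Z(0)+rY_r$. Then $(Y_r)_i\to Z_{ik}x_k$ uniformly on $B_1$. Let $\mathbf e_i$ denote the coordinate vectors of $\mathbb R^N$. Since $[Z_i,Z_j]=0$ and $P_r$ is symmetric,

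$$r^{-2}\int_{B_1}[X_r,P_rX_r]=2\int_{B_1}P_r\mathbf e_i\cdot r^{-2}(\nabla\psi^i)(r\,\cdot)+\int_{B_1}[Y_r,P_rY_r].$$

By Lemma 4.2(i) and Proposition 5.2(iii), this tends to $u(0)^{-1}\mathcal Q$, where

$$\mathcal Q=K_{ijkl}\int\big(x_k\phi\,\mathcal R_{ij}(x_l\phi)-x_kx_l\phi\,\mathcal R_{ij}\phi\big)\,dx=\frac12K_{ijkl}\int\frac{\xi_i\xi_j}{|\xi|^2}\,\partial_k\partial_l|\mathcal F\phi|^2\,d\xi.$$

We may integrate by parts twice, because $|\mathcal F\phi|^2=|\xi|^4|\mathcal F\eta|^2$. Put $\nu=\xi/|\xi|$ and

$$K_0=K_{iikk},\qquad K_2=K_{ijkk}\nu_i\nu_j,\qquad K_4=K_{ijkl}\nu_i\nu_j\nu_k\nu_l.$$

The full symmetry of $K$ gives

$$\frac12K_{ijkl}\,\partial_k\partial_l\frac{\xi_i\xi_j}{|\xi|^2}=\frac{K_0-5K_2+4K_4}{|\xi|^2}.$$

By Proposition 5.2(i) and (iv), the third term of (21), divided by $r^{N+4}$, equals

$$\frac1{u(0)^2}\int\big(-u(0)K_2+[\partial_\nu Z(0),\partial_\nu F(0)]\big)|\xi|^2|\mathcal F\eta|^2\,d\xi.$$

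Adding these contributions, we find

$$0\le\lim_{r\to0}\frac{J(u_r)-J(u)}{r^{N+4}}=-\frac1{u(0)^2}\int\kappa(\xi/|\xi|)\,|\xi|^2|\mathcal F\eta|^2\,d\xi,$$

where

$$\kappa(\nu)=u(0)(K_0-4K_2+4K_4)-[\partial_\nu Z(0),\partial_\nu F(0)].$$

By (22), $\kappa\le0$. At the origin,

$$K_0-4K_2+4K_4=[\Delta Z-2\partial_\nu^2Z,\ \Delta Z-2\partial_\nu^2Z],$$

so (16) turns $\kappa\le0$ into (9).

Finally, average over $\nu$. By the symmetry of $K$, the means of $K_2$ and $K_4$ are $K_0/N$ and $3K_0/(N(N+2))$. The mean of $K_0-4K_2+4K_4$ is therefore

$$\frac{N^2-2N+4}{N(N+2)}K_0.$$

Since $LZ=u\Delta Z+\nabla u\cdot\nabla Z$, Proposition 5.2(i) gives $u^2K_0=[LZ,LZ]=\int_0^TLy\,Lp\,dt$ at almost every regular point. This proves (10). □

## 6 The eikonal equation

**Proof of Theorem 2.2.** The function $w=\bar y-y$ solves $w_t=Lw$ with $w(0)=0$. Its boundary values are nonnegative and nondecreasing in time. Comparison with zero and with its time translates gives $w\ge0$ and $w_t\ge0$. As $w\not\equiv0$, Harnack's inequality makes it positive throughout $\Omega'$ for $t$ near $T$. Hence, a.e. in $\Omega'$,

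$$-Ly=w_t\ge0,\qquad\int_0^T(-Ly)\,dt>0.$$

By (6), (11) and the hypothesis on $a,b$,

$$-Lp(t)=-a\,h_t(T-t)+b\,\big(1-h(T-t)\big)>0\qquad\text{for }0<t<T.$$

The left side of (10) is thus positive a.e. in $\Omega$. Its right side is zero, because $y_0$ and $f$ do not depend on $x$. Therefore $|S_u|=0$.

The same comparison shows that $m_T(u)<|\Omega|\bar y(T)$ and $m_Q(u)<|\Omega|\int_0^T\bar y$ for every $u\in U$. This proves the assertion about the targets. For the heat content take $y_0=1$, $f=\theta=0$, $\lambda_2=0$ and $M_T=|\Omega|$. □

**Corollary 6.1.** *Under the hypotheses of Theorem 2.2, $u$ is an extreme point of $U$. If $u_n\to u$ uniformly and $|\nabla u_n|\le\rho$, then $\nabla u_n\to\nabla u$ strongly in $L^2(D)$, where $D=\{u_m<u<u_M\}$.*

**Proof.** Let $u\pm v\in U$. Then $v=0$ outside $D$, and $\nabla v=0$ a.e. in $D$ by strict convexity of the ball. Hence $\nabla v=0$ a.e. in $\Omega$, and $v=0$. For the second assertion, weak convergence of the gradients gives

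$$\int_D|\nabla u_n-\nabla u|^2\le2\int_D(\rho^2-\nabla u_n\cdot\nabla u)\to0.\qquad\square$$

Under these hypotheses, the weak* convergence of the approximating gradients in [5], Theorem 5.1, is therefore strong off the obstacles.

**Remark 6.1.** Monotone cooling does not force $\Phi$ to have one sign. Let $\Gamma$ be smooth, $y_0=1$, $f=0$, and let $a,b$ be as in Theorem 2.2. Let $\theta=\theta(x)\in[0,1]$ be smooth and attain both $0$ and $1$ on $\Gamma$. By Hopf's lemma, the outer normal derivative of $p$ is negative, whereas that of $y$ is positive where $\theta=1$ and negative where $\theta=0$. Thus $\Phi$ changes sign.

## 7 Construction of singular optimal controls

The construction rests on one observation. By self-adjointness, $\|h^u(t)\|_{L^2}^2=\int_\Omega h^u(2t)$, so the squared distance to a fixed trajectory is an affine function of the trajectory $h^u$.

**Proof of Theorem 2.3.** Write $h^\circ=h^{u^\circ}$. Choose a nonzero $\chi\ge0$ in $C_c^\infty(0,T/2)$, and put

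$$\mathcal D(u)=\int_0^T\chi(t)\|h^u(t)-h^\circ(t)\|_{L^2}^2\,dt,\qquad k(t)=\tfrac12\chi(t/2)-2\chi(t)h^\circ(t).$$

Then $\mathcal D(u)=c+\int_Qk\,h^u$, with $c$ independent of $u$.

Let $\varphi$ solve

$$\lambda_1\varphi'(t)+\lambda_2\varphi(t)=-k(T-t),\qquad\varphi(0)=0,$$

and set $f=\varphi'$. This is possible also when $\lambda_1=0$, because $k$ vanishes near $T$. For $t>0$ the function $h^\circ$ is smooth with values in the domain of every power of $A_{u^\circ}$. Interior regularity then shows that $f$ belongs to $L^2(Q)$ and satisfies (3).

By Duhamel's formula,

$$m_T(u)=\int_Qf(T-t)\,h^u(t),\qquad m_Q(u)=\int_Q\varphi(T-t)\,h^u(t).$$

Consequently

$$\lambda_1m_T(u)+\lambda_2m_Q(u)=c-\mathcal D(u). \tag{26}$$

Choose $M_T=m_T(u^\circ)+1$ and $M_Q=m_Q(u^\circ)+1$. The residuals of $u^\circ$ are then $\lambda_1,\lambda_2$. Expanding the squares and using (26), we get

$$J(u)-J(u^\circ)\ge\mathcal D(u)\ge0\qquad\text{for all }u\in U.$$

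It remains to show that $\mathcal D(u)=0$ implies $u=u^\circ$. We use a device from elliptic identification (see [17]). The two trajectories agree on a time interval. Let $w$ be their common value at an interior time of that interval, and let $d=u-u^\circ$. Then $w\in V\cap H^2_{\rm loc}(\Omega')$, and by (11),

$$\nabla\cdot(u\nabla w)=\nabla\cdot(u^\circ\nabla w)<0\quad\text{in }\Omega'.$$

In particular $\nabla w\ne0$ a.e., since $D^2w=0$ a.e. on $\{\nabla w=0\}$. Multiplying $\nabla d\cdot\nabla w+d\,\Delta w=0$ by the sign of $d$ gives $\nabla\cdot(|d|\nabla w)=0$ in $\Omega'$.

As $N\ge2$, there are Lipschitz cutoffs $0\le\zeta_n\le1$ vanishing near $x_0$, with $\zeta_n\to1$ a.e. and $\int|\nabla\zeta_n|^2\to0$. Test the last equation with $\zeta_nw$. Since $0\le w\le1$ and $|d|\le\alpha u_m$, the limit is $\int|d|\,|\nabla w|^2=0$. Hence $d=0$. □

**Remark 7.1.** If $U$ has two distinct elements, their midpoint has a singular set of positive measure, by the proof of Corollary 6.1. Theorem 2.3 thus shows that the hypothesis on the data in Theorem 2.2 cannot simply be dropped.

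**Remark 7.2.** Under monotone cooling with residuals of the opposite sign, that is, when the aim is to cool faster, (10) gives no contradiction. Conditions (8) and (9) still hold, but we have not decided whether the singular set can have positive measure in that case, or when the residuals have mixed signs.
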